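\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\simu}{\mathrm{sim}}
\newcommand{\parlay}{\mathrm{par}}
\newcommand{\sing}{\mathrm{sing}}

\title{Optimal Parlay Wagering, One Leg at a Time\\
\large Short Proofs of the Product Formula and of Whitrow Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
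For finitely many independent events with multiplicatively priced parlays, Long showed that the outer product of the one-event Kelly strategies is a log-optimal ticket book. We prove this by settling the events one at a time. Each settlement is an ordinary bet of the book's current value on one event, so it adds at most that event's Kelly growth rate. The proof uses no derivatives, multipliers or concavity, and no property of the one-event strategies except that they are optimal. It does not need Long's assumption of positive cash.

We also shorten the analysis of singles-only betting, under the same assumptions as Long: bounded independent returns, nondegenerate second moments, edges of order $\eps$, and a fixed active support. The cubic shrinkage of the stakes follows from one exact linear identity. The $\OO(\eps^4)$ loss of growth comes with its leading constant.
\end{abstract}

\section{Introduction}
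A Kelly bettor maximizes the expected logarithm of wealth. For one event with finitely many outcomes, the solution goes back to Kelly \cite{Kelly}; a state-price derivation is in \cite{LongSingle}. For several independent events with multiplicatively priced parlays, Grant, Johnstone, and Kwon \cite{GJK} showed that a Kelly bettor obtains the same monetary outcome as if the events could be played in sequence. Long \cite[Theorem~3.1]{Long} gave this result an explicit form: an optimal stake on each ticket is the product of the one-event stakes on its legs and the one-event cash levels of the events it omits.

The proof in \cite{Long} solves the one-event Karush--Kuhn--Tucker (KKT) system, shows that its multiplier is $1$, and then checks the KKT system of the parlay problem on active and inactive tickets. The last step can be rephrased with Jensen's inequality, as in the standard characterization of log-optimal portfolios \cite[Chapter~16]{CoverThomas}, but that version still needs the one-event first-order conditions.

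Our first aim is to remove both optimality systems. The idea is visible with two bets, whose gross returns per unit stake are $A$ and $B$. A book with cash $c$, singles $a$ and $b$, and a double $d$ pays
\[
  (c+aA)+(b+dA)B.
\]
Once $A$ is known, this is a single bet on $B$ from the bankroll $(c+b)+(a+d)A$. That bankroll is in turn the payoff of a single bet on $A$ from the original capital. So no book can grow faster than two successive Kelly bets, and the product book grows exactly that fast.

Both ingredients are classical in sequential investment. A mixture over sequences of assets is a nonanticipating strategy, a device used by Cover \cite{Cover} and by Ordentlich and Cover \cite{OC}. Nonanticipating strategies are bounded by conditioning on the past, as in Breiman \cite{Breiman} and \cite[Chapter~16]{CoverThomas}. The link between parlays and sequential betting is due to \cite{GJK}. Our contribution is the observation that the two ingredients prove the parlay theorem in full, without solving any betting problem. Our comparison of proofs is with \cite{Long}; we know \cite{GJK} only from its abstract and the account in \cite{Long}.

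Our second aim is a shorter route to the other theorem of \cite{Long}, which explains numerical findings of Whitrow \cite{Whitrow}. For small edges on a fixed support, forbidding parlays shrinks the isolated stakes by a cubic correction. The proof in \cite{Long} expands the score to third order and then inverts its Jacobian. We subtract two first-order conditions, after which a linear approximation suffices. The parlay theorem is proved in Sections~2 and~3 and is independent of this second part.

\section{Single-event Kelly with an arbitrary bankroll}
Let an event have outcome $I\in\{1,\dots,n\}$, probabilities $p_i>0$, and state prices $\pi_i>0$. We treat cash as position $0$, so that the gross returns are
\[
  R_0=1,\qquad R_i=\frac{\1_{\{I=i\}}}{\pi_i}\quad(1\le i\le n).
\]
A vector $y=(y_0,\dots,y_n)\ge0$ costs $|y|:=\sum_i y_i$ and pays $y\cdot R$. With $\log0=-\infty$, put
\[
  V:=\max_{b\ge0,\ |b|=1}\E[\log(b\cdot R)].
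\]
The maximum exists and is finite, because the exponential of the objective is continuous on the simplex and equals $1$ at the all-cash strategy. We call any maximizer $b=(c^*,s_1^*,\dots,s_n^*)$ a \emph{Kelly strategy}.

\begin{proposition}[Rescaling]\label{prop:scale}
For every $y\ge0$,
\begin{equation}\label{eq:scale}
  \E[\log(y\cdot R)]\le\log|y|+V.
\end{equation}
\end{proposition}

\begin{proof}
If $y\ne0$, apply the definition of $V$ to $y/|y|$. If $y=0$, both sides are $-\infty$.
\end{proof}

\section{The ticket menu and the product formula}
Take $m\ge1$ independent events with outcomes $I_1,\dots,I_m$. Event $\ell$ has $n_\ell$ outcomes, state prices $\pi_{\ell i}$, return vector $R_\ell=(R_{\ell0},\dots,R_{\ell n_\ell})$, and one-event value $V_\ell$. A \emph{ticket} $\gamma=(\gamma_1,\dots,\gamma_m)$ chooses a position $\gamma_\ell\in\{0,\dots,n_\ell\}$ in each event, with $\gamma_\ell=0$ for an omitted event. Under multiplicative pricing, a unit stake on $\gamma$ returns $\prod_\ell R_{\ell\gamma_\ell}$. This is the reciprocal of the product of the selected prices if every selected leg wins, and zero otherwise.

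A \emph{book} is a family of stakes $x_\gamma\ge0$ with $\sum_\gamma x_\gamma=1$. Its terminal wealth and the optimal growth rate are
\[
  W_x:=\sum_\gamma x_\gamma\prod_{\ell=1}^m R_{\ell\gamma_\ell},
  \qquad
  V_\parlay:=\sup_x\E[\log W_x].
\]
For each $\ell$, choose any Kelly strategy $b_\ell=(c_\ell^*,s_{\ell1}^*,\dots,s_{\ell n_\ell}^*)$, and write $F_\ell(i):=c_\ell^*+s_{\ell i}^*/\pi_{\ell i}$. Thus $b_\ell\cdot R_\ell=F_\ell(I_\ell)$.

\begin{theorem}[Product formula]\label{thm:main}
For independent events under multiplicative pricing, the stakes
\begin{equation}\label{eq:product}
  x_\gamma^*:=\prod_{\ell=1}^m b_{\ell\gamma_\ell}
  =\prod_{\ell:\,\gamma_\ell=0}c_\ell^*\prod_{\ell:\,\gamma_\ell\ne0}s^*_{\ell\gamma_\ell}
\end{equation}
form an optimal book. Moreover,
\[
  W_{x^*}=\prod_{\ell=1}^mF_\ell(I_\ell),
  \qquad
  V_\parlay=\sum_{\ell=1}^m\E[\log F_\ell(I_\ell)]=\sum_{\ell=1}^mV_\ell.
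\]
\end{theorem}

\begin{proof}
By the distributive law, $\sum_\gamma x_\gamma^*=\prod_\ell|b_\ell|=1$ and $W_{x^*}=\prod_\ell(b_\ell\cdot R_\ell)$. So $x^*$ is a book with growth rate $\sum_\ell V_\ell$.

Let $x$ be any book. Write $W_k$ for its value after $k$ events are settled, and $y_{ki}$ for the money riding on position $i$ of event $k$ just before that event is settled:
\[
  W_k:=\sum_\gamma x_\gamma\prod_{\ell\le k}R_{\ell\gamma_\ell},
  \qquad
  y_{ki}:=\sum_{\gamma:\,\gamma_k=i}x_\gamma\prod_{\ell<k}R_{\ell\gamma_\ell}.
\]
Then $|y_k|=W_{k-1}$ and $y_k\cdot R_k=W_k$. The vector $y_k$ is determined by $I_1,\dots,I_{k-1}$, which are independent of $R_k$. Hence \eqref{eq:scale} gives
\begin{equation}\label{eq:step}
  \E[\log W_k\mid I_1,\dots,I_{k-1}]\le\log W_{k-1}+V_k.
\end{equation}
Take expectations and chain these inequalities from $W_0=1$ to $W_m=W_x$. The result is $\E[\log W_x]\le\sum_\ell V_\ell$.
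\end{proof}

All expectations in this proof are finite sums with values in $[-\infty,\infty)$, so books that risk ruin are covered. The theorem contains \cite[Theorem~3.1]{Long}, where the one-event strategies are taken to be unique and to hold positive cash. Positive cash matters only when one reads off the support.

\begin{corollary}[Which tickets are bought]
Suppose every $c_\ell^*>0$. Then $x_\gamma^*>0$ precisely when $s^*_{\ell\gamma_\ell}>0$ for each selected leg of $\gamma$.
\end{corollary}

\begin{proof}
The product \eqref{eq:product} is positive precisely when all its factors are.
\end{proof}

The equality case of \eqref{eq:step} gives a supplement to the theorem.

\begin{corollary}[Uniqueness]
If each event has only one Kelly strategy, then $x^*$ is the only optimal book.
\end{corollary}

\begin{proof}
We use induction on $m$, the case $m=1$ being the hypothesis. Let $x$ be optimal and put $V':=\sum_{\ell<m}V_\ell$. Then $\E[\log W_{m-1}]=V'$, and \eqref{eq:step} with $k=m$ is an equality for every history. Therefore $W_{m-1}>0$ and $y_m=W_{m-1}b_m$.

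Let $t_i$ be the total stake on tickets with $\gamma_m=i$. Regarded as tickets on the first $m-1$ events, they pay $y_{mi}=b_{mi}W_{m-1}$. If $b_{mi}>0$, then $t_i>0$, and dividing their stakes by $t_i$ gives a book with growth rate $V'+\log(b_{mi}/t_i)$. Theorem~\ref{thm:main} thus gives $t_i\ge b_{mi}$ for all $i$. Both sides sum to $1$, so $t_i=b_{mi}$. Each of these normalized books is therefore optimal, and by induction it is the outer product of $b_1,\dots,b_{m-1}$. Hence $x=x^*$.
\end{proof}

\section{The singles-only restriction as a change of bankroll}
Fix a set of active outcomes in each event $j$, and let $Z_j$ be the vector of their excess returns $R_{ji}-1$. Singles with stake vectors $x_1,\dots,x_m$ produce the wealth $1+\sum_jx_j^\top Z_j$.

In this section and the next we use the low-edge assumptions of \cite{Long}. The vectors $Z_j$ depend on a parameter $\eps\downarrow0$, are independent and uniformly bounded, and satisfy
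\begin{equation}\label{eq:low}
  \E[Z_j]=a_j\eps+\OO(\eps^2),
  \qquad
  \E[Z_jZ_j^\top]=C_j+\OO(\eps),
\end{equation}
with $C_j$ positive definite. The number of events is fixed, and $\OO$-bounds on random quantities are uniform over outcomes. Put
\[
  \alpha_j:=C_j^{-1}a_j,\qquad
  \lambda_j:=a_j^\top C_j^{-1}a_j,\qquad
  \Lambda_j:=\sum_{k\ne j}\lambda_k.
\]
Let $x_j^\ind$ and $x^\simu=(x_1^\simu,\dots,x_m^\simu)$ maximize, respectively,
\[
  G_j(y):=\E\bigl[\log(1+y^\top Z_j)\bigr],
  \qquad
  G(x):=\E\Bigl[\log\Bigl(1+\sum_jx_j^\top Z_j\Bigr)\Bigr],
\]
over all real vectors, with $\log w=-\infty$ for $w\le0$.

\begin{proposition}[First-order stakes]\label{prop:first}
For small $\eps$, these maximizers exist, are unique, and are stationary points. Both $x_j^\ind$ and $x_j^\simu$ equal $\alpha_j\eps+\OO(\eps^2)$.
\end{proposition}

\begin{proof}
It suffices to treat $G$, since $G_j$ is the case of one event. Stack the $Z_j$ into $Z$ and the $a_j$ into $a$, and let $C=\mathrm{diag}(C_1,\dots,C_m)$. By independence, $\E[ZZ^\top]=C+\OO(\eps)$. For fixed $K$, on the Euclidean ball $\|x\|\le K\eps$ we have
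\[
  G(x)=\eps a^\top x-\tfrac12x^\top Cx+\OO(\eps^3),
  \qquad
  \nabla^2G(x)=-C+\OO(\eps).
\]
Fix $K$ large enough that $G<0$ on the boundary for small $\eps$. Since $G$ is concave and $G(0)=0$, it is also negative outside the ball. So $G$ has a unique maximizer, in the interior of the ball, and there
\[
  0=\E\Bigl[\frac{Z}{1+x^\top Z}\Bigr]=a\eps-Cx+\OO(\eps^2).\qedhere
\]
\end{proof}

\begin{remark}
These maximizers solve the constrained betting problems under the fixed-support hypothesis of \cite{Long}, namely that the optimal stakes on the chosen outcomes stay positive. Indeed, optimal stakes have nonnegative growth, so they lie in the ball above and leave positive cash. No constraint binds, and a local maximum of a concave function is global.
\end{remark}

From the viewpoint of event $j$, the other bets replace the bankroll $1$ by an independent random bankroll $1+T$. We compare the optimal stakes with the isolated stakes rescaled to that bankroll.

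\begin{theorem}[Cubic shrinkage; {\cite[Theorem~4.2]{Long}}]\label{thm:whitrow}
Under the low-edge assumptions, for each $j$,
\[
  x_j^\simu=(1-\Lambda_j\eps^2)\,x_j^\ind+\OO(\eps^4)
  =x_j^\ind-\Lambda_j\alpha_j\eps^3+\OO(\eps^4).
\]
\end{theorem}

\begin{proof}
Put
\[
  u:=Z_j^\top x_j^\ind,\qquad
  w:=Z_j^\top x_j^\simu,\qquad
  T:=\sum_{k\ne j}Z_k^\top x_k^\simu.
\]
All three are $\OO(\eps)$, and $T$ is independent of $Z_j$. By Proposition~\ref{prop:first} and \eqref{eq:low}, both $\E[T]$ and $\E[T^2]$ equal $\Lambda_j\eps^2+\OO(\eps^3)$, because $\alpha_k^\top a_k=\alpha_k^\top C_k\alpha_k=\lambda_k$.

Stationarity of the two maximizers, together with independence, gives
\[
  \E\Bigl[\frac{Z_j}{1+T+w}\Bigr]=0=\E\Bigl[\frac{Z_j}{(1+T)(1+u)}\Bigr].
\]
Subtract over the common denominator $D:=(1+T+w)(1+T)(1+u)$. This yields $\E[Z_j(u+Tu-w)/D]=0$, which is the exact identity
\begin{equation}\label{eq:exact}
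  \E\Bigl[\frac{Z_jZ_j^\top}{D}\Bigr]\bigl(x_j^\simu-x_j^\ind\bigr)
  =\E\Bigl[\frac{T\,Z_jZ_j^\top}{D}\Bigr]x_j^\ind.
\end{equation}
Now $1/D=1-2T-(u+w)+\OO(\eps^2)$. The matrix on the left is therefore $C_j+\OO(\eps)$, and by independence the matrix on the right is
\[
  \E[T-2T^2]\,\E[Z_jZ_j^\top]-\E[T]\,\E[(u+w)Z_jZ_j^\top]+\OO(\eps^3)
  =-\Lambda_j\eps^2C_j+\OO(\eps^3).
\]
Solving \eqref{eq:exact} and using $x_j^\ind=\alpha_j\eps+\OO(\eps^2)$ gives both formulas.
\end{proof}

\section{What does forbidding parlays cost?}
On the fixed support, Theorem~\ref{thm:main} identifies the parlay value as $V_\parlay=\sum_jG_j(x_j^\ind)$. The singles-only value is $V_\sing:=G(x^\simu)$. The gap is shown to be $\OO(\eps^4)$ in \cite[Proposition~5.1]{Long}. Measuring wealth in units of the log-optimal wealth, a standard device \cite[Chapter~16]{CoverThomas}, also gives the constant.

\begin{proposition}[Leading term of the loss]\label{prop:loss}
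Under the low-edge assumptions,
\[
  0\le V_\parlay-V_\sing=\frac{\eps^4}{2}\sum_{j<k}\lambda_j\lambda_k+\OO(\eps^5).
\]
\end{proposition}

\begin{proof}
Put $u_j:=Z_j^\top x_j^\ind$, $P:=\prod_j(1+u_j)$, and $S_x:=1+\sum_jx_j^\top Z_j$. Stationarity says $\E[Z_j/(1+u_j)]=0$, and hence $\E[1/(1+u_j)]=1$. By independence, $\E[S_x/P]=1$ for every $x$. Jensen's inequality at $x=x^\simu$ now gives $V_\sing\le\E[\log P]=V_\parlay$.

The variable $\rho:=1-S_{x^\ind}/P$ has mean zero and equals $\sum_{j<k}u_ju_k+\OO(\eps^3)$. Consequently
\[
  V_\parlay-G(x^\ind)=-\E[\log(1-\rho)]
  =\frac12\,\E\Bigl[\Bigl(\sum_{j<k}u_ju_k\Bigr)^2\Bigr]+\OO(\eps^5).
\]
Since $\E[u_j]=\OO(\eps^2)$ and $\E[u_j^2]=\lambda_j\eps^2+\OO(\eps^3)$, the cross terms of the square contribute $\OO(\eps^6)$, and the diagonal terms give the stated sum. Finally, $G$ is stationary at $x^\simu$ with bounded Hessian nearby, so Theorem~\ref{thm:whitrow} gives $G(x^\simu)-G(x^\ind)=\OO(\eps^6)$.
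\end{proof}

\section{A check on two coins}
Take two independent even-money bets with $Z_j\in\{-1,1\}$ and $\E[Z_j]=\eps$. Then $x_j^\ind=\eps$ and $\lambda_j=\Lambda_j=1$. The two-bet formula in Thorp \cite{Thorp} gives
\[
  x_j^\simu=\frac{\eps}{1+\eps^2}=\eps-\eps^3+\OO(\eps^5),
\]
in agreement with Theorem~\ref{thm:whitrow}. Substituting these stakes gives
\[
  V_\parlay-V_\sing
  =\tfrac12\bigl[(1+\eps^2)\log(1+\eps^2)+(1-\eps^2)\log(1-\eps^2)\bigr]
  =\tfrac12\eps^4+\OO(\eps^8),
\]
in agreement with Proposition~\ref{prop:loss}.

\section{Conclusion}
Under multiplicative pricing, every ticket book is a sequential betting strategy. For independent events, each step of that strategy adds at most the one-event Kelly growth rate, and the product book attains this bound at every step. With singles alone, the stakes on one event cannot scale with the bankroll left by the others. For small edges on a fixed support, identity \eqref{eq:exact} turns that mismatch into the cubic shrinkage law.

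\end{document}
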